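\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lap}{\texttt{Lap}}
\newcommand{\plm}{M_{\texttt{plm}}}
\newcommand{\mlog}{M_{\texttt{log}}}
\newcommand{\mavg}{M_{\texttt{avg}}}

\begin{document}

\title{Strictly Dominating the Piecewise Laplace Mechanism\\ in Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The piecewise Laplace mechanism of Durfee releases a real-valued statistic with $\eps$-differential privacy and stochastically dominates the inverse sensitivity mechanism. We show that it is itself strictly dominated. Our \textit{piecewise logistic mechanism} has the same $\eps$ and uses the same inputs. For every statistic, dataset and positive error tolerance, it is less likely to exceed the tolerance, unless both probabilities are zero. When all local sensitivities equal the global sensitivity $\Delta$, the tail exponent doubles to the optimal $\eps/\Delta$, and the variance falls from $8\Delta^2/\eps^2$ to $(\pi^2/3)\Delta^2/\eps^2$. On other datasets the gain can be arbitrarily large. We also find the best gain that can hold uniformly over all instances. A second mechanism turns every failure probability $\beta$ of the piecewise Laplace mechanism into at most $\beta/(2(1-\beta))$, and the $2$ cannot be replaced by a larger absolute constant, even for the median of five points.
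\end{abstract}

\section{Introduction}

The Laplace mechanism \cite{DMNS06} makes a statistic $f$ private by adding noise of scale $\Delta/\eps$, where $\Delta$ is the largest effect that one individual can have on any dataset. On many datasets the actual effect is far smaller. The inverse sensitivity mechanism \cite{MT07,AD20b} exploits this by scoring each output according to how many records must change for $f$ to take that value. Asi and Duchi \cite{AD20b,AD20a} showed that it is nearly instance optimal.

Durfee \cite{Dur25} proved that this mechanism can be improved on all instances at once. His \textit{piecewise Laplace mechanism} $\plm$ interpolates the scores linearly. It has the same privacy guarantee, and for sample-monotone $f$ it is at least as likely to land within any given distance of the true value.

For small $\eps$ that improvement is slight. The two mechanisms choose an interval of constant inverse sensitivity with the same probabilities, and they differ only inside it. In the worst case, where every interval has length $\Delta$, the output moves by at most $\Delta$, while the error is of order $\Delta/\eps$. Both mechanisms also pay the factor of two of the exponential mechanism: in this case $\plm$ adds Laplace noise of scale $2\Delta/\eps$. We show that the full rate of decay $\eps/\Delta$ can be recovered without losing accuracy on any dataset or at any error tolerance.

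\subsection{Our techniques}

The exponential mechanism records how far an output is from $f(\xx)$, but not on which side it lies. We attach this sign to Durfee's score. The result is a nondecreasing function $r(y)$, which we call the \textit{level} of $y$. It is tempting to draw a random level and return the point at that level. This is not private, because the output density contains the slope of $r$, and one record can change the slope arbitrarily.

We therefore replace $r$ by two averaged versions. The first, $\sigma$, inverts a convolution of $r^{-1}$ with a Laplace kernel. Between neighboring datasets, the more $\sigma(y)$ moves, the less its slope can change. The shift and the Jacobian can thus share one privacy budget. However, $\sigma$ alone may put too little mass near $f(\xx)$. The second version, $\lambda$, compares the integral of $e^{r}$ to the left of $y$ with the integral of $e^{-r}$ to the right. Inverting $\lambda$ at logistic noise always dominates $\plm$, but its privacy loss may be too large.

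These two defects occur in different places, so we can join the constructions. At each output $y$ we sort the three numbers $0$, $r(y)$ and $\sigma(y)$. If the middle one is $\sigma(y)$ we use $\sigma$, if it is $r(y)$ we use $\lambda$, and if it is $0$ we use a constant density. The three formulas agree at ties and the resulting function has integral exactly one. No renormalization is needed, so no privacy is spent on it.

\subsection{Previous methodology}

The closest work is \cite{Dur25}. We take from it the interpolated score, its sensitivity bound and the criterion of domination. For finite candidate sets, permute-and-flip \cite{MS20} dominates the exponential mechanism in the analogous sense. Its advantage comes from sampling candidates without replacement, which has no effect in the continuous limit. We know of no earlier mechanism that strictly dominates $\plm$.

A separate line of work scales noise to the smooth sensitivity \cite{NRS07,BS19}. Hlad\'ik and T\v{e}tek \cite{HT25} point out the factor of two lost by inverse sensitivity. Their PolyPlace noise has polynomial tails and tends to $\lap(\Delta/\eps)$ as the smoothness parameter tends to zero. Yamamoto and Shibuya \cite{YS26} give further noise families, including smooth versions of staircase noise. For the particular case of moments, Takakura \cite{Tak26} obtains asymptotically instance-optimal estimators. These guarantees are of a different kind from a comparison with $\plm$ at every dataset and tolerance.

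Two of our tools are classical. Convolving a quantile function with a kernel is the idea of kernel quantile estimation \cite{SM90}. Solving an equation with a noisy right-hand side, and bounding the privacy loss through a Jacobian, is the method of objective perturbation \cite{CMS11}, where the Jacobian receives a separate share of the budget. Our lower bounds use the standard group privacy argument, as in \cite{HT10}.

\subsection{Our results}

In Section~\ref{sec:mech} we construct the piecewise logistic mechanism $\mlog$ and a companion $\mavg$. We prove that both are $\eps$-differentially private (Theorem~\ref{thm:privacy}) and show how to sample them in linear time.

Section~\ref{sec:opt} contains our main result, that $\mlog$ strictly dominates $\plm$ (Theorem~\ref{thm:dom}). It also shows that $\mavg$ turns each failure probability $\beta$ into at most $\beta/(2(1-\beta))$, which is a gain whenever $0<\beta<1/2$ (Theorem~\ref{thm:half}). This bound is sharp as $\eps\to0$ (Theorem~\ref{thm:lower}), and for small $\eps$ no single mechanism has both guarantees (Proposition~\ref{prop:both}).

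Section~\ref{sec:ext} treats the smoothed and one-dimensional approximate variants of $\plm$. All comparisons in this paper are for real-valued statistics at equal pure privacy parameter.

\section{Preliminaries}

Datasets form a connected graph under a neighboring relation, such as swapping a record or adding or removing one. We write $d$ for the graph distance, and $\lap(b)$ for the law with density $e^{-|z|/b}/(2b)$.

\begin{definition}[\cite{DMNS06}]
A mechanism $M$ is $\eps$-differentially private ($\eps$-DP) if $\Pr[M(\xx)\in S]\le e^{\eps}\Pr[M(\xx')\in S]$ for all neighbors $\xx,\xx'$ and all measurable $S$.
\end{definition}

\begin{definition}
The failure probability of $M$ at dataset $\xx$ and tolerance $\alpha>0$ is $\Pr[|M(\xx)-f(\xx)|>\alpha]$. We say that $M$ dominates $M'$ if its failure probability is at most that of $M'$ for all $\xx$ and $\alpha$.
\end{definition}

Fix a nonconstant real-valued $f$ and let $J=(\inf f,\sup f)$. All integrals over outputs are restricted to $J$. For integers $\ell\ge0$ put
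\[
Q_{\xx}(\ell)=\sup\{f(\xx'):d(\xx,\xx')\le\ell\},\qquad
Q_{\xx}(-\ell)=\inf\{f(\xx'):d(\xx,\xx')\le\ell\},
\]
and extend $Q_{\xx}$ to $\R$ by linear interpolation. For $y\in J$ define
\begin{equation}\label{eq:level}
r_{\xx}(y)=\frac{\eps}{2}\,\sup\{s:Q_{\xx}(s)\le y\}.
\end{equation}
Outside a countable set, the score of \cite[Definition 3.1]{Dur25} equals $-1-2|r_{\xx}(y)|/\eps$. Hence $\plm(\xx)$ has density proportional to $e^{-|r_{\xx}|}$ on $J$. In particular, it picks the $\ell$th interval on either side of $f(\xx)$ with probability proportional to its length times $e^{-\eps\ell/2}$. We assume only that $\plm$ is well defined, meaning that $Q_{\xx}$ and $\int e^{-|r_{\xx}|}$ are finite. This always holds for bounded $f$.

\begin{proposition}[{\cite[Theorems 1 and 2]{Dur25}}]\label{prop:durfee}
The mechanism $\plm$ is $\eps$-DP. Suppose that $f$ is sample-monotone, that is, $\inf\{d(\xx,\xx'):f(\xx')=y\}$ is nondecreasing as $y$ moves away from $f(\xx)$ in either direction. Then $\plm$ dominates the inverse sensitivity mechanism.
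\end{proposition}

We will need the signed form of Durfee's sensitivity bound.

\begin{fact}\label{fact:sens}
For neighbors $\xx,\xx'$ we have $\|r_{\xx}-r_{\xx'}\|_\infty\le\eps/2$.
\end{fact}

\begin{proof}
The triangle inequality gives $Q_{\xx}(s-1)\le Q_{\xx'}(s)$ for all integers $s$, and interpolation extends this to real $s$. So $Q_{\xx'}(s)\le y$ implies $Q_{\xx}(s-1)\le y$, which gives $r_{\xx}\ge r_{\xx'}-\eps/2$. Now exchange the datasets.
\end{proof}

\begin{definition}
A level function is a nondecreasing $r:J\to\R$ such that $w=e^{-|r|}$ has finite integral $Z$. A center of $r$ is a real number $c$ in the closure of $J$ with $r\le0$ to its left and $r\ge0$ to its right. We write $Z_-=\int_{z<c}w$ and $Z_+=\int_{z>c}w$.
\end{definition}

A center exists because $Z$ is finite. Each $r_{\xx}$ is a level function with center $c=f(\xx)$, and $r_{\xx}(y)\neq0$ for $y\ne c$.

Finally, $\Lambda$ denotes the distribution function of $\lap(1)$, and $G(t)=1/(1+e^{-2t})$. We use the following elementary facts, the last of which follows from $0\le\Lambda'\le\Lambda$:
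\begin{equation}\label{eq:Lambda}
\Lambda(u)+\Lambda(-u)=1,\qquad
\Lambda(u)\le\tfrac12e^{u}\ \text{ with equality for }u\le0,\qquad
\Lambda(u+v)\ge e^{-|v|}\Lambda(u).
\end{equation}

\section{Piecewise Logistic Mechanism}\label{sec:mech}

We define two distributions for an arbitrary level function $r$ with center $c$. The mechanisms sample from them with $r=r_{\xx}$ and $c=f(\xx)$. Replacing $r(y)$ by $-r(-y)$ reflects every construction below, so we often argue on one side only.

\subsection{Construction through averaged levels}

For $t\in\R$ and real $y$ in the closure of $J$, let
\begin{equation}\label{eq:H}
H(t)=y+\int_{z>y}\Lambda(t-r(z))\,dz-\int_{z<y}\Lambda(r(z)-t)\,dz,
\qquad
Z(t)=\int e^{-|t-r(z)|}\,dz.
\end{equation}
By \eqref{eq:Lambda}, the integrals defining $H$ are finite for $y=c$, hence for every $y$, and $H(t)$ does not depend on $y$. For intuition, when $r=r_{\xx}$ the value $H(t)$ is the mean of $Q_{\xx}(2(t+S)/\eps)$ over $S\sim\lap(1)$.

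The function $Z(t)$ is positive and continuous, with $Z(0)=Z$. Tonelli's theorem gives $H'(t)=Z(t)/2$. By monotone and dominated convergence, $H(t)$ tends to the two ends of $J$ as $t\to\pm\infty$. Thus $H$ is an increasing bijection from $\R$ to $J$. The two averaged levels are
\[
\sigma=H^{-1}\qquad\text{and}\qquad
\lambda=\frac12\ln\frac AB,\quad\text{where}\quad
A(y)=\int_{z<y}e^{r(z)}dz,\quad B(y)=\int_{z>y}e^{-r(z)}dz.
\]
Both are locally Lipschitz increasing bijections from $J$ to $\R$, and $d\sigma/dy=2/Z(\sigma)$. Taking $y=c$ in \eqref{eq:H} shows that $\sigma$ vanishes at
\[
y_0=H(0)=c+\tfrac12(Z_+-Z_-).
\]

\begin{definition}
The piecewise logistic mechanism $\mlog$ samples from the distribution function on $J$ given by
\begin{equation}\label{eq:F}
F(y)=\begin{cases}
G\big(\max\{\sigma(y),\lambda(y)\}\big)&\text{if }y<\min\{c,y_0\},\\[2pt]
\frac12+(y-y_0)/Z&\text{if }\min\{c,y_0\}\le y\le\max\{c,y_0\},\\[2pt]
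G\big(\min\{\sigma(y),\lambda(y)\}\big)&\text{if }y>\max\{c,y_0\}.
\end{cases}\tag{M.1}
\end{equation}
The averaged Laplace mechanism $\mavg$ draws $T\sim\lap(1/2)$ and returns $H(T)$.
\end{definition}

\begin{theorem}\label{thm:privacy}
Both $\mlog$ and $\mavg$ are well defined and $\eps$-DP.
\end{theorem}

The proof uses three lemmas. The first orders the levels.

\begin{lemma}\label{lem:between}
Let $y\in J$, and suppose that $r\le s$ to the left of $y$ and $r\ge s$ to its right. Then $s\le\lambda(y)\le\sigma(y)$ or $\sigma(y)\le\lambda(y)\le s$. In particular this holds for $s=r(y)$.
\end{lemma}

\begin{proof}
Put $\Psi(t)=\frac12(e^tB(y)-e^{-t}A(y))$, so that $\Psi(\lambda(y))=0$. For $t\ge s$, the integral over $z<y$ in \eqref{eq:H} equals $e^{-t}A(y)/2$, and the integral over $z>y$ is at most $e^tB(y)/2$. Hence $H(t)-y\le\Psi(t)$. If $\lambda(y)\ge s$, this gives $H(\lambda(y))\le y$, that is, $\lambda(y)\le\sigma(y)$. The case $\lambda(y)\le s$ follows by reflection.
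\end{proof}

The second lemma gives a formula for the density in which the center does not appear.

\begin{lemma}\label{lem:density}
The function $F$ is the distribution function of a law on $J$ with density
\[
p(y)=\begin{cases}
p_1(y):=1/Z&\text{if }\mu(y)=0,\\[4pt]
p_2(y):=\dfrac{1}{Z(\sigma(y))\cosh^2\sigma(y)}&\text{if }\mu(y)=\sigma(y),\\[12pt]
p_3(y):=\dfrac{e^{-r(y)}A(y)+e^{r(y)}B(y)}{(A(y)+B(y))^2}&\text{if }\mu(y)=r(y),
\end{cases}
\]
where $\mu(y)$ is the median of $0$, $\sigma(y)$ and $r(y)$. Whenever two cases apply, they give the same value.
\end{lemma}

\begin{proof}
We first check the ties. If $\sigma(y)=0$ then $p_2=p_1$. If $r(y)=0$ then $A+B=Z$, so $p_3=p_1$. If $r(y)=\sigma(y)=t$, then $Z(t)=e^{-t}A+e^tB$, and $\lambda(y)=t$ by Lemma~\ref{lem:between}. Hence $e^{-t}A=e^tB=Z(t)/2$ and $A+B=Z(t)\cosh t$, so $p_3=p_2$.

By reflection assume $c\le y_0$. At $y_0$, Lemma~\ref{lem:between} applies with some $s\ge0$. Thus $\lambda(y_0)\ge\sigma(y_0)=0$, and the last two pieces of \eqref{eq:F} both equal $1/2$ there. At $c$ the middle piece equals $Z_-/Z$, which is $0$ if $c=\inf J$. If instead $c\in J$, then $\sigma(c)\le0$, and the lemma with $s=0$ gives $\sigma(c)\le\lambda(c)$. The first piece therefore tends to $G(\lambda(c))=Z_-/Z$ as well. So $F$ is increasing and locally Lipschitz, with limits $0$ and $1$ at the ends of $J$.

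For $c<y<y_0$ we have $\sigma(y)<0\le r(y)$ and $F'=p_1$. For $y>y_0$, both $r(y)$ and $\sigma(y)$ are nonnegative. By Lemma~\ref{lem:between}, $F=G(\sigma)$ where $\sigma\le r$, and $F=G(\lambda)=A/(A+B)$ where $r\le\sigma$. Since $G'(t)=1/(2\cosh^2t)$, these two functions have derivatives $p_2$ and $p_3$ almost everywhere. Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree, so $F'=p$ almost everywhere for $y>y_0$. For $y<c$, both $r(y)$ and $\sigma(y)$ are nonpositive, and the same argument applies with the inequalities reversed.
\end{proof}

The third lemma shows that the shift of $\sigma$ and the change in its slope share one budget. A tilde marks quantities built from a second level function $\tilde r$.

\begin{lemma}\label{lem:jacobian}
Suppose $\|r-\tilde r\|_\infty\le\eta$. Fix $y\in J$ and let $t=\sigma(y)$ and $\tilde t=\tilde\sigma(y)$. Then
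\[
2|\tilde t-t|+\big|\ln\tilde Z(\tilde t)-\ln Z(t)\big|\le2\eta.
\]
\end{lemma}

\begin{proof}
Let $u(z)=t-r(z)$ and $v(z)=\tilde t-\tilde r(z)$. Subtracting the identities $\tilde H(\tilde t)=y$ and $H(t)=y$ in the form \eqref{eq:H} gives the absolutely convergent integral
\begin{equation}\label{eq:balance}
\int\big(\Lambda(v(z))-\Lambda(u(z))\big)\,dz=0.
\end{equation}
The difference $v-u$ is everywhere within $\eta$ of $\tilde t-t$. If $|\tilde t-t|>\eta$, the integrand would be everywhere positive or everywhere negative. Hence $a:=\eta-|\tilde t-t|\ge0$.

If $\tilde t\ge t$ then $v\ge u-a$ everywhere. Otherwise the same holds after negating $u$ and $v$, which preserves \eqref{eq:balance}, $|u|$ and $|v|$. Write $k(u)=\Lambda'(u)=e^{-|u|}/2$. We claim that for real numbers $v\ge u-a$,
\begin{equation}\label{eq:pointwise}
k(v)\le e^{2a}k(u)+\Lambda(v)-\Lambda(u).
\end{equation}
For $v\ge u$ this follows by integrating $k'\le k$ over $[u,v]$. For $u-a\le v<u$, the bound $k(u-s)\le e^sk(u)$ for $s\ge0$ gives
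\[
k(v)+\Lambda(u)-\Lambda(v)\le e^ak(u)+(e^a-1)k(u)\le e^{2a}k(u).
\]
Integrating \eqref{eq:pointwise} over $z$ and using \eqref{eq:balance} yields $\tilde Z(\tilde t)\le e^{2a}Z(t)$. Exchanging $r$ and $\tilde r$ gives the reverse bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Let $\|r-\tilde r\|_\infty\le\eta$ and fix $y\in J$. By Fact~\ref{fact:sens}, it is enough to show that the log densities at $y$ differ by at most $2\eta$. The density of $\mavg$ is $2e^{-2|\sigma(y)|}/Z(\sigma(y))$, so for this mechanism Lemma~\ref{lem:jacobian} finishes the proof.

For $\mlog$, consider $r_\theta=(1-\theta)r+\theta\tilde r$ for $\theta\in[0,1]$. These are level functions, and $\|r_\theta-r_{\theta'}\|_\infty\le\eta|\theta-\theta'|$. Let $\phi(\theta)$ and $\phi_i(\theta)$ be the values of $\ln p(y)$ and $\ln p_i(y)$ for $r_\theta$. Let $E_i$ be the set of $\theta$ for which case $i$ of Lemma~\ref{lem:density} applies. By Lemma~\ref{lem:jacobian}, $\sigma_\theta(y)$ is continuous in $\theta$. So the sets $E_i$ are closed, they cover $[0,1]$, and $\phi=\phi_i$ on $E_i$. We bound the rate of change of each $\phi_i$.

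Case 1: The function $\phi_1=-\ln\int e^{-|r_\theta|}$ is $\eta$-Lipschitz.

Case 2: Since $2\ln\cosh t$ is $2$-Lipschitz in $t$, Lemma~\ref{lem:jacobian} shows that $\phi_2$ is $2\eta$-Lipschitz.

Case 3: Write $s=r_\theta(y)$. Each of $s$, $\ln A$ and $\ln B$ is differentiable in $\theta$, by dominated convergence, with derivative in $[-\eta,\eta]$. Put
\[
a=\frac{A}{A+B}=G(\lambda),\qquad \xi=\frac{e^{-s}A}{e^{-s}A+e^sB}=G(\lambda-s).
\]
Then
\[
\frac{d\phi_3}{d\theta}=(1-2\xi)\frac{ds}{d\theta}+(\xi-2a)\frac{d\ln A}{d\theta}+(2a-1-\xi)\frac{d\ln B}{d\theta}.
\]
For $\theta\in E_3$ we may assume by reflection that $0\le s\le\sigma$. Lemma~\ref{lem:between} gives $0\le s\le\lambda$, so $1/2\le\xi\le a<1$. The absolute values of the three coefficients then sum to
\[
(2\xi-1)+(2a-\xi)+|2a-1-\xi|=2\max\{\xi,\,2a-1\}\le2.
\]
Hence $|d\phi_3/d\theta|\le2\eta$ on $E_3$.

Now fix $\theta_0\in[0,1]$. Because the $E_i$ are closed, every $\theta$ close enough to $\theta_0$ lies in some $E_i$ that also contains $\theta_0$. The three cases therefore give
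\[
\limsup_{\theta\to\theta_0}\frac{|\phi(\theta)-\phi(\theta_0)|}{|\theta-\theta_0|}\le2\eta.
\]
This holds at every point of $[0,1]$, so $|\phi(1)-\phi(0)|\le2\eta$.
\end{proof}

\subsection{Sampling procedure}

Algorithm~\ref{alg:sample} samples $\mlog$ from one uniform variable.

\begin{algorithm}[ht]
\caption{Sampling the piecewise logistic mechanism}\label{alg:sample}
\begin{algorithmic}[1]
\REQUIRE The values of $Q_{\xx}$ at the integers, and $\eps$
\STATE Draw $U$ uniformly from $(0,1)$ and set $t=\frac12\ln\frac{U}{1-U}$.
\STATE If $U>\max\{1/2,Z_-/Z\}$, return $\max\{H(t),\lambda^{-1}(t)\}$.
\STATE If $U<\min\{1/2,Z_-/Z\}$, return $\min\{H(t),\lambda^{-1}(t)\}$.
\STATE Otherwise return $y_0+(U-1/2)Z$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
Algorithm~\ref{alg:sample} samples from $\mlog$. If $Q_{\xx}$ is constant on $(-\infty,-N]$ and on $[N,\infty)$, then $\mlog$ and $\mavg$ can be sampled with $O(N)$ real arithmetic operations and evaluations of elementary functions.
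\end{lemma}

\begin{proof}
The middle piece of \eqref{eq:F} takes the values between $Z_-/Z$ and $1/2$. The inverse of a minimum of increasing bijections is the maximum of their inverses, and conversely. So the algorithm returns $F^{-1}(U)$.

Apart from finitely many points, $J$ splits into at most $2N$ intervals on which $r_{\xx}$ is affine. Thus $Z_\pm$ and $H(t)$ are sums of $O(N)$ elementary integrals. Prefix sums give $A$ and $B$ at all endpoints, which locates the interval containing $\lambda^{-1}(t)$. If $r_{\xx}$ has slope $g$ there, then $A-e^{r_{\xx}}/g$ and $B-e^{-r_{\xx}}/g$ are constant on it. The equation $A=e^{2t}B$ is then quadratic in $e^{r_{\xx}(y)}$.
\end{proof}

The inputs and the order of the running time are the same as for $\plm$.

\section{Optimality}\label{sec:opt}

We first compute both mechanisms in the worst case. We then compare them with $\plm$ on arbitrary instances, and finally bound how much any mechanism can gain. Throughout, $\beta=\beta(\xx,\alpha)$ is the failure probability of $\plm$. It is continuous in $\alpha$ and is less than $1$ for $\alpha>0$.

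\subsection{Reduction to logistic and Laplace noise}

The worst case considered in \cite[Section 4.1]{Dur25} is $Q_{\xx}(s)=f(\xx)+s\Delta$. Here $J=\R$ and $r(y)=\eps(y-c)/(2\Delta)$. At $t=r(y)$ the two integrals defining $H$ in \eqref{eq:H} cancel, so $\sigma=r$, and then $\lambda=r$ by Lemma~\ref{lem:between}. Hence $F(y)=1/(1+e^{-\eps(y-c)/\Delta})$ and $H(T)=c+2\Delta T/\eps$. This gives the following comparison.

\begin{center}
\begin{tabular}{llll}
\toprule
Mechanism&Noise&Failure probability&Variance\\
\midrule
$\plm$&$\lap(2\Delta/\eps)$&$\beta=e^{-\eps\alpha/(2\Delta)}$&$8\Delta^2/\eps^2$\\
$\mlog$&logistic with scale $\Delta/\eps$&$2\beta^2/(1+\beta^2)$&$(\pi^2/3)\Delta^2/\eps^2$\\
$\mavg$&$\lap(\Delta/\eps)$&$\beta^2$&$2\Delta^2/\eps^2$\\
\bottomrule
\end{tabular}
\end{center}

The tail exponent $\eps/\Delta$ cannot be improved. Let $f$ sum records from $\{-1,1\}$, with neighbors differing by an addition or removal, so that every dataset is of this form with $\Delta=1$. An $\eps$-DP mechanism that dominates $\plm$ has error at most $\alpha_0=2\ln2/\eps$ with probability at least $1/2$. Apply this after adding $\lfloor\alpha+\alpha_0\rfloor+1$ ones to $\xx$. Group privacy then shows that its failure probability at $(\xx,\alpha)$ is at least $e^{-\eps(\alpha+1)}/8$.

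The gain is specific to pure differential privacy. As an exponential mechanism, $\plm$ also satisfies $\eps^2/8$-zero-concentrated privacy \cite{CR21}, and this advantage under composition is emphasized in \cite{Dur25}. We do not claim it for our mechanisms.

\subsection{Comparison to piecewise Laplace mechanism}

For $y\in J$ with $y>c$, the probability that $\plm$ exceeds $y$ is $B(y)/Z$. Our gain is measured by
\[
C(y)=\int_c^y(1-w(z))\,dz.
\]

\begin{lemma}\label{lem:tail}
If $y\in J$ and $y\ge\max\{c,y_0\}$, then both $e^{2\sigma(y)}$ and $e^{2\lambda(y)}$ are at least $(Z-B(y)+2C(y))/B(y)$.
\end{lemma}

\begin{proof}
The function $2\Lambda(r)$ equals $w$ to the left of $c$ and $2-w$ to the right. So
\[
2\int_{z<y}\Lambda(r(z))\,dz=Z-B+2C.
\]
Since $e^r\ge2\Lambda(r)$, this is a lower bound on $A$, which proves the claim for $\lambda$. For $t=\sigma(y)\ge0$, equations \eqref{eq:Lambda} and \eqref{eq:H} give
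\[
e^tB\ge2\int_{z>y}\Lambda(t-r)=2\int_{z<y}\Lambda(r-t)\ge e^{-t}(Z-B+2C).\qedhere
\]
\end{proof}

Our main theorem compares the two tails separately.

\begin{theorem}\label{thm:dom}
For every $f$, every dataset $\xx$, every $\alpha>0$ and either choice of sign,
\[
\Pr\big[\pm(\mlog(\xx)-f(\xx))>\alpha\big]\le\min\Big\{1,\frac Z\alpha\Big\}\cdot\Pr\big[\pm(\plm(\xx)-f(\xx))>\alpha\big],
\]
where $Z=\int e^{-|r_{\xx}|}$. Whenever the probability for $\plm$ is positive, the probability for $\mlog$ is strictly smaller than it. In particular,
\[
\Pr\big[|\mlog(\xx)-f(\xx)|\le\alpha\big]\ge\Pr\big[|\plm(\xx)-f(\xx)|\le\alpha\big],
\]
with strict inequality unless both sides equal $1$.
\end{theorem}

\begin{proof}
By reflection it suffices to treat the upper tail at $y=c+\alpha$. If $y\notin J$, both tails vanish, so let $y\in J$. If $y\ge y_0$, Lemma~\ref{lem:tail} gives
\[
1-F(y)=\frac1{1+e^{2\min\{\sigma,\lambda\}}}\le\frac{B}{Z+2C}.
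\]
If $y<y_0$, then $B=Z_+-\alpha+C$ gives
\[
1-F(y)=\frac{Z_+-\alpha}{Z}=\frac{B-C}{Z}\le\frac{B}{Z+C},
\]
where the inequality uses $B\le Z$. In both cases the tail of $\mlog$ is at most $Z/(Z+C)$ times the tail $B/Z$ of $\plm$. We have $C>0$ because $r_{\xx}>0$ to the right of $c$. We also have $Z+C\ge\int_c^yw+C=\alpha$.
\end{proof}

If both mechanisms are sampled by inverting their distribution functions at the same uniform variable, the output of $\mlog$ thus always lies between $f(\xx)$ and the output of $\plm$. So $\mlog$ is at least as good for every loss that grows on each side of $f(\xx)$, whether or not the loss is symmetric. By Proposition~\ref{prop:durfee}, it also dominates the inverse sensitivity mechanism for sample-monotone $f$.

The factor $Z/\alpha$ can be very small. Take the median of an odd number $n$ of points in $[-1,1]$ under swaps, and let all points equal $0$. The law of $\plm$ does not depend on $n$, whereas $Z\le2e^{-\eps(n-1)/4}$. The failure probability of $\mlog$ therefore decays exponentially in $n$ at every fixed tolerance. For $\plm$ one would handle this dataset by choosing a smoothing radius, and Section~\ref{sec:ext} shows that the smoothed mechanism is dominated as well.

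We turn to a gain that does not depend on the instance.

\begin{theorem}\label{thm:half}
For every $f$, every dataset $\xx$ and every $\alpha>0$,
\[
\Pr\big[|\mavg(\xx)-f(\xx)|>\alpha\big]\le\frac{\beta}{2(1-\beta)}.
\]
The same inequality holds for each one-sided tail, with $\beta$ replaced by the corresponding tail of $\plm$.
\end{theorem}

\begin{proof}
Let $\psi(\tau)=\tau/(2(1-\tau))$. For $\tau_1,\tau_2\ge0$ with $\tau_1+\tau_2<1$ we have $\psi(\tau_1)+\psi(\tau_2)\le\psi(\tau_1+\tau_2)$. So it suffices to treat the upper tail at $y=c+\alpha\in J$. Put $\tau=B/Z$ and $t=\sigma(y)$. The tail of $\mavg$ is $\Pr[T>t]$.

If $t\ge0$, Lemma~\ref{lem:tail} gives $\Pr[T>t]=e^{-2t}/2\le B/(2(Z-B))=\psi(\tau)$.

If $t<0$, equations \eqref{eq:Lambda} and \eqref{eq:H} give
\[
e^tB=2\int_{z>y}\Lambda(t-r)=2\int_{z<y}\Lambda(r-t)\ge2\Lambda(-t)\int_{z<y}w=(2-e^t)(Z-B).
\]
Thus $e^t\ge v$, where $v=2(1-\tau)$. It follows that
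\[
\Pr[T>t]=1-\frac{e^{2t}}2\le1-\frac{v^2}2\le\frac1v-\frac12=\psi(\tau).
\]
The last inequality is the AM--GM bound $\frac1{2v}+\frac1{2v}+\frac{v^2}2\ge\frac32$.
\end{proof}

\subsection{Limits on uniform improvement}

Theorem~\ref{thm:half} is sharp already for the median. Let $\gamma=2/(1+e^{\eps/2})$, which tends to $1$ as $\eps\to0$.

\begin{theorem}\label{thm:lower}
Let $h\ge2$, let $f$ be the median of $2h+1$ points in $[0,1]$ under swaps, and let $M$ be $\eps$-DP.
\begin{enumerate}
\item If $\kappa>0$ and the failure probability of $M$ is at most $\kappa\beta/(1-\beta)$ for all $\xx$ and $\alpha$, then $\kappa\ge\gamma/2$.
\item Suppose only that the failure probability of $M$ is at most $1/2$ whenever $\beta=1/2$. Then there are $\xx$ and $\alpha$ with $\beta/(1-\beta)=e^{-\eps h}/\gamma^2$ and
\[
\Pr\big[|M(\xx)-f(\xx)|\ge\alpha\big]\ge\gamma^2\,\frac{\beta}{2(1-\beta)}.
\]
\end{enumerate}
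\end{theorem}

\begin{proof}
Rescale the data range to $[0,R]$ with $R=2+2b$, where $b>0$ is chosen below. Let $\xx$ consist of $h$ copies of $0$, one copy of $1$, $h-1$ copies of $2$, and one copy of $2+b$. Obtain $\xx'$ by replacing each $0$ with $R$. Then $d(\xx,\xx')\le h$, $f(\xx)=1$ and $f(\xx')=2+b$.

For the median, $Q_{\xx}(j)$ is the order statistic of rank $h+1+j$, read as $0$ or $R$ when the rank is out of range. With $\zeta=e^{-\eps/2}$, the unnormalized interval weights of $\plm$ are therefore
\[
\begin{array}{c|cccc}
&[0,1]&[1,2]&[2,2+b]&[2+b,R]\\\hline
\xx&\zeta&\zeta&b\zeta^h&b\zeta^{h+1}\\
\xx'&\zeta^{h+1}&\zeta^h&b\zeta&b\zeta
\end{array}
\]
Put $m=\zeta^{h-1}(1+\zeta)/2=\zeta^h/\gamma$. The odds $\beta/(1-\beta)$ equal $bm$ at $(\xx,1)$ and $m/b$ at $(\xx',b)$. Since $e^{-\eps h}=\gamma^2m^2$, group privacy for the event $[2,R]$ gives
\begin{equation}\label{eq:group}
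\Pr\big[|M(\xx)-f(\xx)|\ge1\big]\ge\gamma^2m^2\,\Pr\big[|M(\xx')-f(\xx')|\le b\big].
\end{equation}

For the first claim take $b=2\kappa m$. The probability on the right of \eqref{eq:group} is then at least $1/2$. Letting $\alpha\uparrow1$ in the hypothesis bounds the left side by $\kappa bm=2\kappa^2m^2$. Hence $\kappa\ge\gamma/2$.

For the second claim take $b=m$. Then $\beta(\xx',b)=1/2$, so the probability on the right is again at least $1/2$. The odds at $(\xx,1)$ are $m^2$, and \eqref{eq:group} gives the stated bound.
\end{proof}

As $\eps\to0$, the values of $\beta$ in the second claim become dense in $(0,1/2)$. So among mechanisms whose median error never exceeds that of $\plm$, the whole curve $\beta/(2(1-\beta))$ is optimal on this range in that limit.

The next bound explains why we give two mechanisms. Domination at all tolerances leaves almost no room for a uniform factor when $\eps$ is small.

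\begin{proposition}\label{prop:both}
Let the dataset be a single record $x\in[0,1]$ under swaps, with $f(x)=x$. Any $\eps$-DP mechanism $M$ that dominates $\plm$ has failure probability at least $e^{-2\eps}\beta$ for all $x$ and $\alpha$. In particular, if $\eps<\frac12\ln2$, it cannot satisfy the bound of Theorem~\ref{thm:half}.
\end{proposition}

\begin{proof}
Here $|r_x|\le\eps/2$, so the density of $\plm$ lies in $[e^{-\eps/2},e^{\eps/2}]$ for every $x$. Let $I\subseteq[0,1]$ be a closed interval with midpoint $x'$. All datasets are neighbors, so privacy and domination give
\[
\Pr[M(x)\in I]\ge e^{-\eps}\Pr[M(x')\in I]\ge e^{-3\eps/2}|I|.
\]
The set $\{y\in[0,1]:|y-x|>\alpha\}$ consists of at most two intervals, of total length at least $e^{-\eps/2}\beta$. Approximating them from inside by closed intervals proves the bound. For the last statement choose $\alpha$ so that $\beta$ is small and positive.
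\end{proof}

\section{Approximate Extensions}\label{sec:ext}

Our proofs of privacy and accuracy use very little about $r_{\xx}$. We record what they give in general and apply it to the variants of $\plm$ in \cite{Dur25}.

\subsection{General level functions}

\begin{corollary}\label{cor:general}
Assign to each dataset a level function $r_{\xx}$ on a common open interval, with center $f(\xx)$, such that $\|r_{\xx}-r_{\xx'}\|_\infty\le\eps/2$ for neighbors. Then Theorem~\ref{thm:privacy}, Theorem~\ref{thm:half} and the non-strict inequalities of Theorem~\ref{thm:dom} hold, with $\plm$ replaced by the exponential mechanism of density $e^{-|r_{\xx}|}/Z$.
\end{corollary}

\begin{proof}
Beyond these hypotheses, the proofs use \eqref{eq:level} only to obtain $C>0$, which is needed only for strictness.
\end{proof}

One example is the usual exponential mechanism for a quantile on a bounded range \cite{Smi11}, whose score is minus the absolute value of a signed rank error. Another is the $\rho$-smoothed mechanism of \cite[Section 4.2]{Dur25}, which follows \cite{AD20b}. To see this, extend $r_{\xx}$ by $-\infty$ to the left of $J$ and by $+\infty$ to the right. On $(\inf f-\rho,\sup f+\rho)$, the smoothed level at $y$ is the median of $r_{\xx}(y-\rho)$, $0$ and $r_{\xx}(y+\rho)$. Taking this median preserves monotonicity and the sensitivity bound.

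\subsection{Approximate variant}

When $Q_{\xx}$ is hard to compute, \cite[Section 5]{Dur25}, following \cite{AD20a}, uses radius bounding functions $R_\ell\ge0$. They satisfy $R_1(\xx)\ge|f(\xx)-f(\xx')|$ and $R_\ell(\xx)\le R_{\ell+1}(\xx')$ whenever $d(\xx,\xx')\le1$. In one dimension, the approximate piecewise Laplace mechanism is obtained from \eqref{eq:level} with $J=\R$ and
\[
Q_{\xx}(\pm\ell)=f(\xx)\pm\sum_{j=1}^{\ell}R_j(\xx).
\]
We again assume that its normalizer is finite. Because these intervals are symmetric about $f(\xx)$, here $\mavg$ dominates at every tolerance.

\begin{corollary}
Build $\mavg$ from radius bounding functions, and let $\beta$ be the failure probability of the approximate piecewise Laplace mechanism built from the same functions. Then $\mavg$ is $\eps$-DP, and its failure probability is at most $\beta/(2-\beta)$ for all $\xx$ and $\alpha$. If every $R_\ell$ is at most $\Delta$, then $\mavg$ also dominates the Laplace mechanism $f(\xx)+\lap(\Delta/\eps)$.
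\end{corollary}

\begin{proof}
For neighbors and $\ell\ge0$, the assumptions give
\[
|f(\xx)-f(\xx')|+\sum_{j=1}^{\ell}R_j(\xx)\le\sum_{j=1}^{\ell+1}R_j(\xx').
\]
Using this in both directions shows that $Q_{\xx}(s-1)\le Q_{\xx'}(s)$ for all integers $s$. So the proof of Fact~\ref{fact:sens} applies, and hence so does Corollary~\ref{cor:general}. By symmetry each one-sided tail of the approximate mechanism is $\beta/2$. The one-sided form of Theorem~\ref{thm:half} then bounds the failure probability by $2\psi(\beta/2)=\beta/(2-\beta)$.

If every $R_\ell\le\Delta$, the substitution $z=Q_{\xx}(s)$ gives
\[
Z(t)=\int_{\R}e^{-|t-\eps s/2|}\,Q_{\xx}'(s)\,ds\le4\Delta/\eps.
\]
Also $H(0)=f(\xx)$ by symmetry. Hence $|H(T)-f(\xx)|\le2\Delta|T|/\eps$, and $2\Delta T/\eps\sim\lap(\Delta/\eps)$.
\end{proof}

\section*{Future Directions}

We do not know whether a mechanism can dominate the exact $\plm$ at every tolerance and still reduce to $\lap(\Delta/\eps)$ in the worst case. Proposition~\ref{prop:both} does not rule this out, and such a mechanism would lower the variance constant of $\mlog$ from $\pi^2/3$ to $2$. For fixed $\eps$, Theorems~\ref{thm:half} and~\ref{thm:lower} place the best uniform constant $\kappa$ between $1/(1+e^{\eps/2})$ and $1/2$, and its exact value is open. Finally, our construction relies on the order of the real line. Dominating the higher-dimensional variant in \cite{Dur25} would need a substitute for signed levels.

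\end{document}
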